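# Social Welfare in Every Bandit Class: A Black-Box Reduction and Its Optimal Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash regret and $p$-mean regret judge a bandit algorithm by the geometric or power mean of the expected rewards of successive users. Existing bounds cover finitely many arms and linear rewards. Each relies on a distribution over arms that is known in advance to be safe.

We show that no such structure is needed. For an arbitrary class of mean reward functions with values in $[0,1]$, we convert any algorithm with average regret $\sqrt{D/T}$ into one with $p$-mean regret $O(\sqrt{D\,\Psi_p(D)/T})$. Under Gaussian noise, the price $\Psi_p(D)$ is $1$ for $p>0$, $\log D$ for Nash regret, $D^{|p|/2}(\log^*D)^{|p|/2-1}$ for $-2<p<0$, and $D^{|p|-1}$ for $p\le-2$. Matching lower bounds show that this is the worst-case price, up to a constant factor, for every $p\le 1$. The upper bounds extend to sub-Gaussian noise if the $\log^*$ factor is dropped. We also show that, for each individual class, the minimax Nash regret and the minimax average regret agree up to a logarithmic factor and an additive $\widetilde O(1/T)$. The safe distribution comes from running the given algorithm on pure noise.

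## 1 Introduction

In many bandit problems each round serves a different person, and a small average regret says little about those who are served while the learner explores. Barman et al. (2023) therefore proposed *Nash regret*, which replaces the arithmetic mean of the expected rewards by their geometric mean. Krishna et al. (2025) extended this to the power mean with exponent $p\le1$. For $p\le0$, a single round with expected reward zero destroys the welfare of the entire run.

Sarkar, Pandey and Ray Chowdhury (2025) showed that with $k$ arms these objectives need little new machinery: uniform exploration with a data-dependent stopping rule, followed by UCB, has nearly optimal Nash regret. They asked how much harder learning must become as $p$ decreases. Later work carried their reduction to linear bandits (Sarkar et al., 2026a) and answered their question for $k$ arms, up to logarithms (Sarkar et al., 2026b).

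All these algorithms start from a distribution over arms that earns a fixed fraction of the optimal reward before any data is seen. For $k$ arms it is the uniform distribution, and for linear rewards it comes from the John ellipsoid. A general reward class offers no obvious substitute. Indeed, there are easy classes in which every fixed distribution can have an exponentially small chance of hitting a near-optimal arm (Hanneke and Wang, 2024). This leaves open the basic question of the area. *Can every bandit problem that can be learned efficiently also be learned fairly, and at what price?*

| Reference | Reward class | $p=0$ | $p=-q<0$ |
|---|---|---|---|
| Sarkar et al. (2025) | $k$ arms | $\widetilde O(\sqrt{k/T})$ | $\widetilde O(\sqrt{k^{1+q}/T})$ |
| Sarkar et al. (2026b) | $k$ arms | – | $\widetilde\Theta(\sqrt{k^{\max\{1,q\}}/T})$ |
| Sarkar et al. (2026a) | linear, dimension $d$ | $\widetilde O(d/\sqrt T)$ | $\widetilde O(d^{1+q/2}/\sqrt T)$ |
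| This paper | any class with average regret $\sqrt{D/T}$ | $\Theta(\sqrt{D\log D/T})$ | $\Theta(\sqrt{D\Psi_p(D)/T})$ |

*Table 1: Regret bounds for fixed $p$. In the last row, $\Theta$ refers to the worst class under Gaussian noise.*

Our answer rests on one observation. When means are non-negative and rewards are the only feedback, a learner cannot tell its environment from pure noise without collecting some reward. A good algorithm that is fed pure noise must therefore request arms of non-negligible value, whatever the true reward function is. Our contributions are as follows.

1. **Nash welfare is nearly free in every class.** The minimax Nash regret is at most $O(\log T)$ times the minimax average regret, plus $O(\log T/T)$ (Theorem 3.1).

2. **A black-box reduction for all $p$.** Suppose an algorithm guarantees average regret $\sqrt{D/T_0}$ after $T_0$ rounds. Our wrapper guarantees $p$-mean regret of the same order after $T_0\Psi_p(D)$ rounds (Theorem 3.2). It never inspects the reward class, so it applies to generalized linear, kernel, Lipschitz and concave bandits alike.

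3. **The price is optimal.** For every $p\le1$ we construct classes on which no algorithm does better by more than a constant factor (Theorem 3.3). Thus the logarithm for Nash regret, the change of exponent at $p=-2$, and the iterated logarithm are all features of the problem.

Appendix A discusses further related work and the ideas that we borrow.

## 2 Preliminaries

Let $\mathcal A$ be a measurable set of arms and $\mathcal F$ a class of measurable functions $f:\mathcal A\to[0,1]$. An *instance* consists of an unknown $f\in\mathcal F$ and, for each arm $a$, a 1-sub-Gaussian reward distribution with mean $f(a)$. In the *Gaussian instance* of $f$ these distributions are $\mathcal N(f(a),1)$. In round $t$ the learner pulls an arm $I_t$ and observes an independent reward from it.

Write $\mu^*=\sup_af(a)$ and $m_t=\mathbb E f(I_t)$. For $p\le1$, the $p$-mean regret is
$$\mathrm R^p_T=\mu^*-\Big(\frac1T\sum_{t=1}^Tm_t^p\Big)^{1/p}.$$
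At $p=1$ this is the average regret $\mathrm{AR}_T$. At $p=0$ the power mean is the geometric mean, which gives the Nash regret $\mathrm{NR}_T$. For $p<0$ we write $q=-p$.

**Remark 2.1.** Means in $[0,B]$ with $\sigma$-sub-Gaussian noise reduce to this model on dividing rewards by $\max\{B,\sigma\}$. As is usual for structured bandits, and unlike Sarkar et al. (2025), we treat such a bound $B$ as known.

**Assumption 2.1 (Base algorithm).** We are given algorithms $\mathsf B_n$, $n\ge1$, and a non-decreasing sequence $D_n\ge1$ such that $r(n)=\sqrt{D_n/n}$ is non-increasing. Over $n$ rounds, $\mathsf B_n$ has average regret at most $r(n)$, both on the instance being played and on the Gaussian instance with the same $f$.

Because $D_n$ may grow, this includes nonparametric rates.

Let $\log^*x$ be the least $j\ge1$ for which the $j$-fold iterated logarithm of $x$ is at most 1. Define
$$\Psi_p(D)=\begin{cases}1,&0<p\le1,\\ \log(eD),&p=0,\\ D^{q/2}(\log^*D)^{q/2-1},&0<q<2,\\ D^{q-1},&q\ge2.\end{cases}$$
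The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ denote positive constants depending only on $p$. Their values may change from line to line. Since $\log^*D\le\log^*D'+\log^*(D/D')$, we have
$$\Psi_p(1)=1,\qquad \Psi_p(D')\le C_p\Psi_p(D)\quad\text{for }1\le D'\le D.\tag{1}$$

Finally, let $\phi_p(x)=(1-x^p)/p$ and $\phi_0(x)=-\log x$. On $(0,1]$ these functions are convex and decreasing, and $\phi_p(x)\ge1-x$. On $[1/2,1]$ we also have $\phi_p(x)\le2^{1-p}(1-x)$. If $\mu^*>0$ and $W$ is the $p$-mean of the ratios $m_t/\mu^*$, then
$$\mathrm R_T^p=\mu^*(1-W)\le\mu^*\phi_p(W),\qquad\phi_p(W)=\frac1T\sum_{t=1}^T\phi_p(m_t/\mu^*).\tag{2}$$

## 3 Algorithm and Results

The wrapper has two parts. A schedule spreads the cost of learning evenly over the users. A search routine finds an acceptable arm to serve while the base algorithm is not yet earning.

A *dry rehearsal* of an $N$-step algorithm is a simulation in which every request for an arm is answered by an independent $\mathcal N(0,1)$ variable. It pulls no arm. Its *list* is the sequence of the $N$ requested arms.

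> **Algorithm 1: Welfare Wrapper.** Input: $(\mathsf B_n)$, $r(\cdot)$, and an integer $T_0\ge1$. Put $\varepsilon=r(T_0)$.
>
> Set $S_1\leftarrow\mathsf{Search}(1)$. For $n=1,2,4,\dots$, play *epoch $n$*, which has $15n$ rounds:
>
> 1. Draw $U$ uniformly from $\{0,\dots,10n-1\}$. Rounds $U+1,\dots,U+5n$ of the epoch form the *learning block*. Pull $S_n$ in all other rounds.
> 2. In the first $n$ rounds of the block, run a fresh copy of $\mathsf B_n$. Let $\widehat\mu$ be its average observed reward.
> 3. If $\widehat\mu>4r(n)$, let $S_{2n}$ be the arm of a uniformly random step of that run, and pull it for the rest of the block.
> 4. Otherwise, use the rest of the block to compute $S_{2n}\leftarrow\mathsf{Search}(2n)$. Pull $S_n$ in any rounds left over.

> **Algorithm 2: $\mathsf{Search}(n)$.**
>
> 1. *Guess the scale.* Draw $j\ge0$ with probability $\frac1{(j+1)(j+2)}$. Let $N$ be the least positive integer with $r(N)\le2^j\varepsilon$.
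> 2. *Rehearse.* If $n=1$, or if a fair coin shows heads, make a dry rehearsal of $\mathsf B_N$. Otherwise cut the $N$ steps into $\lceil N/n\rceil$ consecutive segments of length at most $n$, and choose one uniformly to be *live*. Simulate $\mathsf B_N$, answering with real pulls in the live segment and with $\mathcal N(0,1)$ noise elsewhere. In either case let $\mathcal L$ be the list of the $N$ requested arms.
> 3. *Screen.* Draw $\ell\ge0$ with probability $2^{-\ell-1}$ and put $M=2^{7\ell}$. If $\ell=0$ or $M>n$, return a uniform entry of $\mathcal L$. Otherwise draw $M$ independent uniform entries, pull each $n/M$ times, and return the one with the best empirical mean.

$\mathsf{Search}(n)$ uses at most $2n$ pulls, and none when $n=1$. Each epoch needs at most one simulation, of at most $T_0$ steps.

Our first theorem needs only a dry rehearsal and does not use Assumption 2.1.

**Theorem 3.1 (Nash regret of every class).** *Consider any family of instances that contains the Gaussian instance of each of its mean functions. Let $\mathrm{AR}_T^*$ and $\mathrm{NR}_T^*$ be its minimax average regret and minimax Nash regret. For all $T\ge2$,*
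$$\mathrm{AR}^*_T\le\mathrm{NR}_T^*\le C\,(\mathrm{AR}_T^*+1/T)\log T.$$
*The same holds with "Bernoulli" in place of "Gaussian".*

**Theorem 3.2 ($p$-mean regret of the Welfare Wrapper).** *Under Assumption 2.1, on a Gaussian instance, Algorithm 1 satisfies*
$$\mathrm R_T^p\le C_p\,r(T_0)\qquad\text{for every }p\le1\text{ and every }T\ge T_0\Psi_p(D_{T_0}).$$
*In particular, given $T$ and $p$, a suitable $T_0$ yields*
$$\mathrm R_T^p\le C_p\sqrt{\frac{D_T\,\Psi_p(D_T)}{T}}.$$
*On sub-Gaussian instances both statements hold with $\log^*D$ replaced by $1$ in $\Psi_p$. This changes nothing unless $-2<p<0$.*

**Theorem 3.3 (Lower bound).** *Let $p\le1$, let $D$ exceed a constant depending only on $p$, and let $T\ge D\Psi_p(D)$. There is a finite class on a finite set of arms with the following properties. It admits a base algorithm with $D_n=D$ for all $n$, valid on all its instances. Yet every algorithm has, on one of its Gaussian instances,*
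$$\mathrm R_T^p\ge c_p\sqrt{\frac{D\,\Psi_p(D)}T}.$$

**Remark 3.1 (Consequences).** For non-negative bounded reward functions, known average regret bounds now give the following Nash regret bounds.

- Generalized linear rewards with a fixed regular link: $\widetilde O(d/\sqrt T)$ (Filippi et al., 2010).
- Lipschitz rewards on $[0,1]^d$: $\widetilde O(T^{-1/(d+2)})$ (Kleinberg et al., 2008).
- A ball of the Matérn-$\nu$ RKHS: $\widetilde O(T^{-\nu/(2\nu+d)})$ (Li and Scarlett, 2022).
- Lipschitz concave rewards: $\widetilde O(\mathrm{poly}(d)/\sqrt T)$ (Agarwal et al., 2011).
- Finite classes of eluder dimension $d_E$: $\widetilde O(\sqrt{d_E\log|\mathcal F|/T})$ (Russo and Van Roy, 2013).

For $p<0$, accuracy $O(\varepsilon)$ is reached within $\varepsilon^{-2}D_{T_0}^{\max\{1+q/2,\,q\}}$ rounds. So polynomial sample complexity for average regret implies polynomial sample complexity for every fixed $p$.

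**Remark 3.2 (Comparison with earlier algorithms).** For $k$ arms, MOSS has $D_n=O(k)$. Theorem 3.2 then removes the factor $\sqrt{\log T}$ from the Nash bound of Sarkar et al. (2025), and lowers their $k^{1+q}$ to at most $k^{\max\{1+q/2,q\}}$.

A particular class can be cheaper than the worst one. For $0<q<2$, Sarkar et al. (2026b) obtain the smaller $k^{\max\{1,q\}}$ for $k$ arms, so that fairness is free up to logarithms when $q\le1$. Theorem 3.3 shows that this does not extend to general classes, where every $q>0$ has a polynomial price.

**Remark 3.3 (Richer feedback).** Theorem 3.1 fails if side observations are allowed. Suppose one of $k$ arms has mean 1, the others have mean 0, and the first pull reveals which is which. Then $\mathrm{AR}^*_T\le1/T$ but $\mathrm{NR}^*_T\ge1-k^{-1/T}$.

The schedule, however, works with any feedback. Suppose a known distribution over arms always earns at least $\mu^*/\kappa$, and let $\mathsf{Search}$ return a sample from it. The proof of Theorem 3.2 then applies with $\kappa_n\le\kappa$, and gives the price $\log(e\kappa)$ at $p=0$ and $\kappa^q$ at $p<0$. In episodic reinforcement learning with $A\ge2$ actions, horizon $H$ and returns in $[0,1]$, the uniform policy has $\kappa=A^H$. Nash regret across episodes therefore costs at most a factor $O(\sqrt{H\log A})$ over $r(T)$.

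## 4 Proof Techniques

Three lemmas underlie the upper bounds. The first formalizes the observation from the introduction.

**Lemma 4.1 (Rehearsal).** *Suppose $\mu^*>0$ and an $N$-step algorithm has average regret at most $\mu^*/4$ on the Gaussian instance of $f$. With probability at least $1/(4e)$, the list $(a_t)$ of a dry rehearsal satisfies*
$$\sum_{t\le N}f(a_t)^2\ge\delta:=\min\{1,N(\mu^*)^2/4\}.$$

*Proof.* Let $P_f$ be the law of a run on the Gaussian instance and $P_0$ the law of a dry rehearsal. By Markov's inequality,
$$P_f(G)\ge\frac12,\qquad\text{where }G=\Big\{\frac1N\sum_tf(a_t)\ge\frac{\mu^*}2\Big\}.\tag{3}$$
Let $\tau$ be the first step at which the running sum of $f(a_t)^2$ reaches $\delta$. By Cauchy–Schwarz, $\tau\le N$ on $G$. Also $\sum_{t<\tau}f(a_t)^2\le1$. The change of measure in Lemma C.1(b) gives $1/4\le P_f(\tau\le N)^2\le eP_0(\tau\le N)$. ∎

The list may contain a few excellent arms or many mediocre ones. Screening handles all such cases at once, with no logarithmic loss.

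**Lemma 4.2 (Screening).** *Fix a list $\mathcal L$. Let $Y=\sqrt n f(a)$ for a uniform entry $a$, and put $Z=\mathbb E[Y+Y^{5/2}]$, so that $Z\ge\mathbb EY^2$. Let $X$ be the arm returned by Step 3 of $\mathsf{Search}(n)$, and put $u=\sqrt n\,\mathbb Ef(X)$. Then*
$$u\ge\tfrac12\mathbb EY\qquad\text{and}\qquad u\ge c\min\{Z,Z^{1/4}\}.$$

The proof is in Appendix B.1. The third lemma passes the guarantees of the base algorithm and of the search on to every single user.

**Lemma 4.3 (Scheduling).** *Let $x_n$ be the expected value of $f$ at the output of $\mathsf{Search}(n)$. Every round $t$ of epoch $n$ satisfies $n\le t\le30n$, and*
$$m_t\ge\mu^*-9r(n),\qquad m_t\ge x_n/19.$$

*Proof.* Epoch $n$ consists of rounds $15(n-1)+1,\dots,15(2n-1)$, which gives the range of $t$.

Let $\bar\mu$ be the average of $f$ over the pulls of $\mathsf B_n$ in this epoch, and let $E=\{\widehat\mu>4r(n)\}$. We have $\mathbb E[\mu^*-\bar\mu]\le r(n)$. The noise terms are martingale differences of variance at most 1, so $\mathbb E|\widehat\mu-\bar\mu|\le n^{-1/2}\le r(n)$. Off $E$ we have $\bar\mu\le4r(n)+|\widehat\mu-\bar\mu|$, and on $E$ we have $\bar\mu\ge4r(n)-|\widehat\mu-\bar\mu|$. Hence
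$$\mathbb E[\bar\mu\mathbf 1_E]\ge\mu^*-6r(n),\qquad\mathbb E[\bar\mu\mathbf 1_E]\ge(4\Pr(E)-1)\,r(n).\tag{4}$$
The quantity $\mathbb E[\bar\mu\mathbf 1_E]$ is a lower bound on the expected reward at each of the last $4n$ positions of the block. Since the search uses fresh randomness and fresh rewards,
$$\mathbb Ef(S_{2n})=\mathbb E[\bar\mu\mathbf 1_E]+(1-\Pr(E))\,x_{2n}.\tag{5}$$

The first bound is trivial for $n=1$, so let $n\ge2$. The offset $U$ is independent of $S_n$ and of the contents of the block. Round $t$ coincides with any given step of $\mathsf B_n$ with probability at most $1/(10n)$. These steps therefore contribute at most $r(n)/10$ to $\mu^*-m_t$. For every other value of $U$, (4) and (5) bound the expected regret of round $t$ by $6r(n/2)\le6\sqrt2\,r(n)$. The total is at most $9r(n)$.

For the second bound, distinguish whether $\Pr(E)\ge1/2$. Then (4) and (5) give $\mathbb Ef(S_{2n})\ge\min\{r(n),x_{2n}/2\}$. Also $\mathbb Ef(S_1)=x_1$. Round $t$ is outside the block with probability at least $1/2$, so $m_t\ge\min\{r(n)/2,x_n/4\}$. If $m_t\ge r(n)/2$, then the first bound gives $19m_t\ge\mu^*\ge x_n$. ∎

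### 4.1 Proof of Theorem 3.1

The left inequality is AM–GM. For the right one, take an algorithm $\mathsf B$ whose average regret is at most $\rho=\mathrm{AR}_T^*+1/T$ on the whole family. With probability $1-1/T$, run $\mathsf B$. With probability $1/T$, make a dry rehearsal of $\mathsf B$ and pull one uniform entry $a$ of its list in all rounds. This mixture has average regret at most $2\rho$.

If $\mu^*\le4\rho$ there is nothing to prove. Otherwise $\mu^*>4/T$, and Lemma 4.1 applies with $\delta\ge1/T$. Since $f\ge f^2$, it gives $\mathbb Ef(a)\ge1/(16T^2)$. Thus $m_t/\mu^*\ge1/(16T^3)$ for all $t$. By convexity, $\phi_0(x)\le C(1-x)\log T$ on $[1/(16T^3),1]$. Now (2) gives $\mathrm{NR}_T\le C\rho\log T$.

In the Bernoulli case, answer every request of the rehearsal with 0. Let $\tau$ be the first step at which the running sum of $f(a_t)$ reaches $1/4$. In a real run on the Bernoulli instance, $\tau\le T$ with probability at least $1/2$, as in (3). The expected number of non-zero rewards before $\tau$ is at most $1/4$. With shared internal randomness, the real run and the rehearsal agree until the first non-zero reward. So the rehearsal has $\tau\le T$ with probability at least $1/4$. This gives $\mathbb Ef(a)\ge1/(16T)$, and the rest of the proof is unchanged. ∎

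### 4.2 Proof of Theorem 3.2

If $\mu^*<18\varepsilon$, the first claim is trivial. Otherwise fix $j\ge0$ with $18\cdot2^j\varepsilon\le\mu^*<36\cdot2^j\varepsilon$. Let $N\le T_0$ be the length that $\mathsf{Search}$ uses for this guess, and put $D=D_N$. From $r(N)\le\mu^*/18$ and $r(N-1)>\mu^*/36$ we get
$$324D\le N(\mu^*)^2\le1297D.\tag{6}$$

From now on $n$ ranges over powers of two. For $n<N$, let $X_n$ be the output of $\mathsf{Search}(n)$ and define its approximation ratio under the correct guess,
$$\kappa_n=\frac{\mu^*}{\mathbb E[f(X_n)\mid\text{the guess is }j]}.$$

**Lemma 4.4 (Quality of the search).**

1. *$\kappa_n\le C\min\{D,\sqrt{DN/n}\}$ for all $n<N$.*
2. *$\sum_{n<N}n\kappa_n^2\le CND$.*
3. *If the instance is Gaussian, $L:=\log^*D\ge12$ and $\lceil N/n\rceil\le L/4$, then $\kappa_n\le Ce^{-L}\sqrt D$.*

The proof is in Appendix B.2. We split the sum in (2) into late and early epochs.

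**Epochs $n\ge N$.** Here $9r(n)\le\mu^*/2$, so Lemma 4.3 gives $m_t\ge\mu^*/2$. For $t\le T$ it follows that
$$\mu^*\phi_p(m_t/\mu^*)\le C_pr(n)\le C_p\sqrt{D_T/t}.$$
These rounds contribute at most $C_pr(T)$ to the regret. By (1), $T\ge c_pT_0$, and hence $r(T)\le C_p\varepsilon$.

**Epochs $n<N$.** These contain at most $30N$ rounds. In each of them, Lemma 4.3 gives $\mu^*/m_t\le19(j+2)^2\kappa_n$. Let $\Sigma$ be the sum of $\phi_p(m_t/\mu^*)$ over these rounds. We claim that
$$\Sigma\le C_p2^jN\,\Psi_p(D).\tag{7}$$
For $p>0$ this follows from $\phi_p\le1/p$. For $p=0$ it follows from $\kappa_n\le CD$. For $p<0$ we have $\Sigma\le C_p(j+2)^{2q}\sum_{n<N}n\kappa_n^q$, so it suffices to bound the last sum by $C_pN\Psi_p(D)$.

- *Case $q\ge2$.* Parts 1 and 2 of Lemma 4.4 bound the sum by $(CD)^{q-2}\cdot CND$.
- *Case $0<q<2$.* Put $z=N/n>1$. Part 1 gives $n\kappa_n^q\le C_pND^{q/2}z^{q/2-1}$. This geometric series sums to at most $C_pND^{q/2}$, which settles sub-Gaussian instances and the case $L<12$. In the remaining case, the terms with $z>L/8$ sum to at most $C_pND^{q/2}L^{q/2-1}$. By part 3, the terms with $z\le L/8$ sum to at most $C_pND^{q/2}e^{-qL}$, and $e^{-qL}\le C_pL^{q/2-1}$.

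This proves (7). Using (6), then $\mu^*\ge2^j\varepsilon$ and (1), we obtain
$$\frac{\mu^*\Sigma}T\le C_p\frac{2^jD\Psi_p(D)}{\mu^*T}\le C_p\frac{D_{T_0}\Psi_p(D_{T_0})}{\varepsilon T}\le C_p\frac{D_{T_0}}{\varepsilon T_0}=C_p\varepsilon.$$
This proves the first claim.

For the second claim, take $T_0=\lfloor T/(C_p\Psi_p(D_T))\rfloor$, where $C_p$ is the constant in (1). If this integer is zero, the claim follows from $\mathrm R_T^p\le1$. Otherwise $T_0\le T$ and $T_0\Psi_p(D_{T_0})\le T$, so the first claim applies. ∎

### 4.3 Proof of Theorem 3.3

The hard classes hide the best arm behind a chain of locks. The key to each lock is written in the small rewards of the arms at the previous level. Rewards may grow quickly from level to level, and the keys are just long enough that guessing them does not pay.

**Lemma 4.5 (Chain of locks).** *Let $n,s\ge1$ and $J\ge0$ be integers. Let $1\le K_1\le\dots\le K_{J+1}=K\le n$, with $K_i\ge i$ for $i\le J$. There is a finite class on a finite set of arms, all of whose members have $\mu^*=\sqrt{K/n}$, with the following properties.*

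*(a) For every horizon $T'$, some algorithm has average regret at most $\sqrt{D'/T'}$ on all instances, where*
$$D'=CK\Big(s+J+\sum_{i=1}^J\frac{\log K_{i+1}}{K_i}\Big).$$

*(b) Every algorithm satisfies, on some Gaussian instance,*
$$\frac1n\sum_{t\le n}\frac{m_t}{\mu^*}\le\alpha:=\frac3{\sqrt K}\Big(\frac{K_1^{3/2}}s+\sum_{i=2}^{J+1}K_i^{-1/2}\Big).$$

The proof is in Appendix B.3. Neither $D'$ nor $\alpha$ depends on $n$. For large $D$ and a small absolute constant $c$, choose the other parameters as follows.

- *Case $p\ge0$.* Take $s=J=1$, $K=cD$ and $K_1=\log K$. Then $D'\le CK$ and $\alpha\le C(\log K)^{3/2}/\sqrt K$.
- *Case $0<q<2$.* Take $s=\log^*D$, $K=cD/s$, $K_1=1$ and $K_2=s^2$. For $i\ge2$ set $K_{i+1}=\min\{e^{K_i},K\}$, and stop when $K$ is reached. Then $J\le s+1$, so $D'\le CKs$. Each $K_i$, except possibly the last, is at least twice its predecessor. Hence $\alpha\le C/(s\sqrt K)\le C/\sqrt{Ds}$.
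- *Case $q\ge2$.* Take $J=0$, $K=1$ and $s=\lfloor cD\rfloor$. Then $D'\le Cs$ and $\alpha=3/s$. This is the needle-in-a-haystack class of Sarkar et al. (2026b).

In all three cases $D'\le D$. Moreover, $\beta:=D\Psi_p(D)/K$ satisfies $\beta\ge1$ and $\phi_p(\alpha)\ge c_p\beta$. Indeed, $\beta$ has order $\Psi_p(D)$, $(Ds)^{q/2}$ and $D^q$ in the three cases respectively.

Set $n=\lceil T/\beta\rceil$. Since $T\ge D\Psi_p(D)$, we have $K\le n\le\min\{T,2T/\beta\}$. Given any algorithm, take the instance from (b). By (2) and Jensen's inequality,
$$\phi_p(W)\ge\frac nT\phi_p(\alpha)\ge c_p.$$
Since $\phi_p$ is continuous and vanishes at 1, this implies $1-W\ge c_p$ for a new constant. Finally, $\mu^*=\sqrt{K/n}\ge\sqrt{D\Psi_p(D)/(2T)}$, and $\mathrm R^p_T=\mu^*(1-W)$. ∎

## 5 Conclusion

In noisy bandits with non-negative means, every efficient learner contains a safe exploration distribution, and a run on pure noise reveals it. As a result, Nash welfare costs at most a logarithmic factor in every class, and each fixed $p<0$ costs at most a polynomial factor. For Gaussian noise we determined the worst-case price up to constants for every $p\le1$.

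Two questions remain. We do not know whether the $\log^*$ saving is available under arbitrary sub-Gaussian noise. It would also be useful to know which structural properties make a class cheaper than the worst case when $p<0$.

---

## Appendix

## A Related Works

**Welfare across rounds.** Nash regret for linear bandits was first studied by Sawarni et al. (2023), who introduced the John ellipsoid distribution for this purpose. Ending protective exploration once the observed reward is large is an idea of Barman et al. (2023) and Sarkar et al. (2025). Step 3 of Algorithm 1 is a version of it. Ghosh (2026) studies a trajectory-wise variant of Nash regret, which we do not consider.

**Learnability of general classes.** Hanneke and Wang (2024) feed an algorithm random rewards to extract a fixed distribution over arms. Chen et al. (2024) use reference models in a related way to prove lower bounds through the fractional covering number. These arguments bound the probability of a *near-optimal* arm, which can be exponentially small. Lemma 4.1 uses the same device but stops the change of measure after one unit of squared reward. This gives a polynomial bound on the *expected reward*, which is what welfare requires.

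**Other borrowed ideas.** Arms that encode the location of better arms appear in Amin et al. (2011) and Hanneke and Wang (2024). Hiding exploration at random positions among exploitation rounds is used in incentivized exploration (Mansour et al., 2015). Screening random subsets of geometrically growing size follows the brackets of Katz-Samuels and Jamieson (2020).

## B Missing Proofs

### B.1 Proof of Lemma 4.2

The choice $\ell=0$ contributes $\frac12\mathbb EY$ to $u$, which proves the first bound.

For $\ell\ge1$, put $y_\ell=6\cdot2^{4\ell}$ and $\pi_\ell=\Pr(Y\ge y_\ell)$. Suppose $\pi_\ell>0$. Since $Y\le\sqrt n$, we then have $n\ge y_\ell^2\ge M$, so the candidates are really pulled.

Condition on the $M$ candidates. Their estimation errors are centered and $\sqrt{M/n}$-sub-Gaussian. The expected value of $f(X)$ is at least the best candidate mean minus the expected maximum error. The latter is at most
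$$\sqrt{2M\log M/n}\le3\cdot2^{4\ell}/\sqrt n.$$
With probability $1-(1-\pi_\ell)^M\ge\frac12\min\{1,M\pi_\ell\}$, some candidate has mean at least $y_\ell/\sqrt n$. On the complementary event we use $f(X)\ge0$. Summing over $\ell$ gives
$$u\ge\frac12\mathbb EY+\frac34\sum_{\ell\ge1}u_\ell,\qquad u_\ell:=\min\{2^{3\ell},2^{10\ell}\pi_\ell\}.$$

Whichever term attains the minimum, $2^{10\ell}\pi_\ell\le u_\ell+u_\ell^4$. Therefore
$$\mathbb EY^{5/2}\le y_1^{3/2}\,\mathbb EY+\sum_{\ell\ge1}y_{\ell+1}^{5/2}\pi_\ell\le C\Big(\mathbb EY+\sum_{\ell\ge1}(u_\ell+u_\ell^4)\Big)\le C(u+u^4).$$
So $Z\le C(u+u^4)$, which is the second bound. ∎

### B.2 Proof of Lemma 4.4

Condition throughout on the guess $j$. Call a list *good* if $\sum_tf(a_t)^2\ge1$. By Lemma 4.1 and (6), the rehearsal is dry and its list is good with probability at least $1/(8e)$.

**Part 1.** A uniform entry of a good list has expected mean at least $1/(N\mu^*)$. The first bound of Lemma 4.2 gives $\kappa_n\le CN(\mu^*)^2\le CD$.

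A good list also has $Z\ge\mathbb EY^2\ge n/N$. Since $n<N$, the second bound gives $u\ge cn/N$. Hence $\kappa_n\le C\mu^*N/\sqrt n\le C\sqrt{DN/n}$.

**Part 2.** Fix a good list, and write $u_n,Z_n$ for the quantities in Lemma 4.2. Let $\widetilde{\mathbb E}$ average over the entries $a$ with weights proportional to $f(a)^2$. With $\psi(y)=y^{-1}+y^{1/2}$, we have
$$Z_n\ge\frac nN\,\widetilde{\mathbb E}\,\psi(\sqrt nf(a)).$$
Since $\psi(y)^{-2}\le\min\{y^2,1/y\}$, the sum of $\psi(\sqrt n\,x)^{-2}$ over powers of two $n$ is at most $C$, for every $x>0$. Using $u_n\ge c\min\{1,Z_n\}$ and Jensen's inequality,
$$\sum_{n<N}n\Big(\frac{u_n}{\sqrt n}\Big)^{-2}\le C\sum_{n<N}\Big(n^2+N^2\,\widetilde{\mathbb E}\big[\psi(\sqrt nf(a))^{-2}\big]\Big)\le CN^2.$$
The law of a dry list, conditioned on being good, does not depend on $n$. Average over this law and apply Jensen's inequality again. This gives $\sum_nn\kappa_n^2\le C(\mu^*)^2N^2\le CND$.

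**Part 3.** Let $s=\lceil N/n\rceil\le L/4$ be the number of segments. By (6), $n>1$, so a live segment is used with probability $1/2$. Let $V_i$ be the sum of $f(a_t)^2$ over the first $i$ segments, with $V_0=0$.

Define $K_0=L$ and $K_i=e^{24K_{i-1}}$. Since $24x\le e^x$ for $x\ge12$,
$$\log^*K_{s+1}\le\log^*L+2s+2<L.$$
Hence $K_{s+1}<D$, and so $e^{K_s}\le e^{-L}\sqrt D$. Recall $P_f$ and $G$ from (3). There are two cases.

*Case A: $P_f(G\cap\{V_s\le K_s\})\ge1/4$.* By Lemma C.1(a), a dry rehearsal lies in $G$ with probability at least $e^{-K_s}/16$. On $G$, a uniform entry has expected mean at least $\mu^*/2$. So $\kappa_n\le Ce^{K_s}\le Ce^{-L}\sqrt D$.

*Case B: otherwise.* By (3), $P_f(V_s>K_s)\ge1/4$. So there is an $i\in\{1,\dots,s\}$ for which
$$E_i=\{V_{i-1}\le K_{i-1},\ V_i>K_i\}$$
has $P_f(E_i)\ge1/(4s)$. Segment $i$ is live with probability $1/(2s)$. Over the first $i$ segments, such a rehearsal differs from $P_f$ only in the reward means of the first $i-1$ segments. This is where we use that the instance is Gaussian. By Lemma C.1(a), the rehearsal lies in $E_i$ with probability at least $e^{-K_{i-1}}/(16s^2)$.

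On $E_i$ the list has $Z\ge nK_i/N\ge K_i/s\ge1$. Lemma 4.2 therefore gives
$$\frac{\mu^*}{\kappa_n}\ge\frac{c\,e^{-K_{i-1}}}{s^3\sqrt n}\Big(\frac{K_i}s\Big)^{1/4}=\frac{c\,e^{5K_{i-1}}}{s^{13/4}\sqrt n}\ge\frac{c\,e^L}{\sqrt N}.$$
The last step uses $s\le e^{K_{i-1}}$ and $K_{i-1}\ge L$. By (6), $\kappa_n\le Ce^{-L}\sqrt D$. ∎

### B.3 Proof of Lemma 4.5

**Construction.** Put $h_i=\sqrt{K_i/n}\le1$. For $1\le i\le J$, put $d_i=\lceil8(K_i+3\log K_{i+1})\rceil$. By the Gilbert–Varshamov bound, there is a set $\Theta_i\subseteq\{0,1\}^{d_i}$ of at least $e^{d_i/8}$ words with pairwise Hamming distance at least $d_i/4$. Let $\Theta_0=\{1,\dots,s\}$.

The class has one function $f_\theta$ for each $\theta\in\Theta_0\times\dots\times\Theta_J$. Every arm carries a string of guesses $y_0,y_1,\dots$ with $y_i\in\Theta_i$. It is *open* if all its guesses agree with $\theta$. Arms that are not open have mean 0. The arms are as follows.

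| Level | Arms | Mean if open |
|---|---|---|
| $0$ | $(y_0)$ | $h_1$ |
| $1\le i\le J$ | $(y_0,\dots,y_{i-1};w)$ with $1\le w\le d_i$ | $h_i\,\theta_i(w)$ |
| $J+1$ | $(y_0,\dots,y_J)$ | $h_{J+1}=\mu^*$ |

**Proof of (a).** We first identify $\theta$ with probability at least $3/4$.

On $s$ arms with 1-sub-Gaussian rewards and means in $[0,1]$, MOSS has cumulative regret at most $39\sqrt{sb}+s$ in $b$ rounds (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Theorem 9.1). Run it on level 0 with $b=\lceil320^2s/h_1^2\rceil$. The arm of a uniformly random round then equals $\theta_0$ with probability at least $7/8$.

Given $\theta_0,\dots,\theta_{i-1}$, pull each open arm of level $i$ exactly $\lceil96/h_i^2\rceil$ times, and decode $\theta_i$ by least squares. A fixed wrong word is preferred to $\theta_i$ with probability at most $\exp(-96(d_i/4)/8)=e^{-3d_i}$. So decoding fails with probability at most $2^{d_i}e^{-3d_i}\le e^{-16i}$. These probabilities sum to less than $1/8$.

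The number of pulls used is
$$N'\le Cn\Big(s+J+\sum_{i\le J}\frac{\log K_{i+1}}{K_i}\Big).$$

If $T'\ge N'$, repeat this procedure $x=\lceil\sqrt{T'/N'}\rceil$ times. Then commit to the level-$(J+1)$ arm of the most frequent answer. By Hoeffding's inequality, this answer is wrong with probability at most $e^{-x/8}\le8/x$. The cumulative regret is at most
$$\mu^*(xN'+8T'/x)\le10\mu^*\sqrt{N'T'}.$$
For $T'<N'$ the last bound is trivial. Since $(\mu^*)^2=K/n$, this proves (a).

**Proof of (b).** Draw $\theta$ uniformly. Let $P$ be the joint law of $\theta$ and the first $n$ rounds on its Gaussian instance. Let $Q$ be the joint law when all rewards are $\mathcal N(0,1)$ instead. Under $Q$, the pulled arms are independent of $\theta$.

A fixed arm $a$ of level 0 or 1 is open with probability $1/s$, so $n\,\mathbb E_\theta f_\theta(a)^2\le K_1/s$. For an arm of level $i\ge2$,
$$n\,\mathbb E_\theta f_\theta(a)^2\le\frac{K_ie^{-d_{i-1}/8}}s\le\frac{\eta_i}s,\qquad\eta_i:=e^{-K_{i-1}}K_i^{-2}.\tag{8}$$
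The numbers $\eta_i$ are non-increasing and at most 1. Hence
$$\mathrm{KL}(Q\|P)=\frac12\sum_{t\le n}\mathbb E_Qf_\theta(I_t)^2\le\frac{K_1}{2s}.$$

*Levels 0 and 1.* The fraction of rounds with $y_0=\theta_0$ has expectation $1/s$ under $Q$. By Lemma C.2, its expectation under $P$ is at most $3K_1/s$. These levels therefore earn at most $nh_1\cdot3K_1/s=3\sqrt nK_1^{3/2}/s$ in expectation.

*Level $i\ge2$.* Let $\tau$ be the first round at which the running sum of $f_\theta(I_t)^2$, taken over pulls of level at least $i$, reaches 1. By (8) and Markov's inequality, $Q(\tau\le n)\le\eta_i$. Before $\tau$, the sum of $f_\theta(I_t)^2$ over all levels is at most $K_{i-1}+1$. Lemma C.1(b) gives
$$P(\tau\le n)\le\sqrt{e^{K_{i-1}+1}\eta_i}=\sqrt e/K_i.$$
Every non-zero mean at level $i$ equals $h_i$. So this level earns at most $1/h_i$ if $\tau>n$, and at most $nh_i$ in any case. Its expected earnings are at most $1/h_i+nh_i\sqrt e/K_i\le3\sqrt{n/K_i}$.

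Sum over the levels and divide by $n\mu^*=\sqrt{nK}$. This gives (b) on average over $\theta$, and hence for some $\theta$. ∎

## C Auxiliary Lemmas

Both lemmas are standard. We include proofs for completeness.

**Lemma C.1 (Change of measure).** *Let $P$ and $Q$ be two laws of an $N$-step run of the same algorithm. Suppose that, given the past and the current arm, the $t$-th reward is $\mathcal N(b_t,1)$ under $Q$ and $\mathcal N(b_t+g_t,1)$ under $P$. Here $b_t$ and $g_t$ are bounded functions of the past and the current arm. The past may include a parameter that has the same law under $P$ and $Q$. Then $P(E)^2\le e^KQ(E)$ in each of the following cases.*

*(a) $\sum_{t\le N}g_t^2\le K$ on the event $E$.*

*(b) $E=\{\tau\le N\}$, each event $\{\tau\le t\}$ is determined before the $t$-th reward, and $\sum_{t<\tau}g_t^2\le K$ on $E$.*

*Proof.* Let $\xi_t$ be the $t$-th reward minus $b_t$. The likelihood ratio is $\Lambda=dP/dQ=\exp\sum_t(g_t\xi_t-g_t^2/2)$. We have $\Lambda^2=\Lambda'\exp\sum_tg_t^2$, where $\Lambda'=\exp\sum_t(2g_t\xi_t-2g_t^2)$ has expectation 1 under $Q$. In case (a), Cauchy–Schwarz gives
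$$P(E)^2\le Q(E)\,\mathbb E_Q[\Lambda^2\mathbf 1_E]\le e^KQ(E).$$
In case (b), replace $g_t$ by $g_t\mathbf 1\{t<\tau\}$. This leaves $P(E)$ unchanged, and (a) applies. ∎

**Lemma C.2.** *If $V$ takes values in $[0,1]$, then $\mathbb E_PV\le2\mathbb E_QV+2\,\mathrm{KL}(Q\|P)$.*

*Proof.* Integrate $V$ against the inequality $dP\le2\,dQ+2(\sqrt{dP}-\sqrt{dQ})^2$, and use $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(Q\|P)$. ∎
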